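# Estimation of Error Variance for Arbitrary Designs via Calibrated Natural Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** The natural adaptive lasso estimates the error variance by the optimal value of a weighted lasso problem. Its theory rests on inequalities that bound its distance from the oracle estimator on a single event for the noise, for all coefficient vectors at once. We ask how small such a bound can be for a given design matrix. For every design and every $\ell_1$ ball, we show that the best bound attainable by any estimator is $\sqrt{1/D-1/n}$, up to absolute constants, throughout the range between $1/n$ and $1$. The number $D$ extends the residual degrees of freedom of least squares and is computed by applying the lasso to pure noise. The bound is attained by calibrating the optimal value, and our upper bound allows arbitrary data-dependent weights. We also show that the variance is consistently estimable, in the usual sense, if and only if $D\to\infty$. Finally, we give a design for which the calibrated estimator is asymptotically equivalent to the oracle, while the natural lasso misses the root-$n$ rate at every penalty level.

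**Keywords:** high-dimensional linear model; variance estimation; natural adaptive lasso; oracle estimator; degrees of freedom

**MSC:** 62F10; 62J05; 62J07

## 1. Introduction

Let $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is a fixed nonzero matrix, $\varepsilon=\sigma g$ and $g\sim N(0,I_n)$. Both $\beta^*$ and $\sigma>0$ are unknown. The usual benchmark for estimating $\sigma^2$ is the oracle estimator $\sigma^2_{\rm or}=\|\varepsilon\|_2^2/n$.

Yu and Bien [1] proposed to estimate $\sigma^2$ by the optimal value of the lasso [2]. Wang, Kong and Wang [3] replaced the lasso by the adaptive lasso [4], which gives the natural adaptive lasso estimator (NALE)

$$\min_{\beta\in\mathbb R^p}\Big\{\frac1n\|y-X\beta\|_2^2+2\lambda_n\|w\circ\beta\|_1\Big\}.\tag{1}$$

The purpose of the weights $w$ is to bring the estimator closer to the oracle. Both papers measure this distance through deterministic inequalities ([3], Lemma 1; [1], Lemmas 2 and 11). For instance, if $w=\mathbf 1$ and $\lambda_n\ge\|X^T\varepsilon\|_\infty/n$, then (1) is within $2\lambda_n\|\beta^*\|_1$ of $\sigma_{\rm or}^2$. The event involves only the noise, and the conclusion holds for all $\beta^*$ at once.

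This raises a question: *for a given design, what is the best inequality of this kind, and can an optimal value attain it?*

**Definition 1.** *For $\rho>0$, let $\Theta(\rho)=\{(\beta,\sigma):\sigma>0,\ \|\beta\|_1\le\rho\sigma\}$. We call $\delta$ a simultaneous bound if there are an estimator $T$, possibly depending on $X$ and $\rho$, and a Borel set $\mathcal E$ with $P(g\in\mathcal E)\ge0.9$, such that*

$$\Big|T(X\beta+\sigma g)-\frac{\sigma^2\|g\|_2^2}{n}\Big|\le\delta\sigma^2\quad\text{for all }g\in\mathcal E,\ (\beta,\sigma)\in\Theta(\rho).$$

*The infimum of all simultaneous bounds is denoted by $\Delta^*(\rho)$.*

We determine $\Delta^*(\rho)$ up to absolute constants, with no condition on $X$. Three examples indicate what the answer has to cover.

**Example 1** (Least squares). *If $D=n-\operatorname{rank}(X)>0$, the residual mean square differs from $\sigma_{\rm or}^2$ by a centered variable with variance $2\sigma^4(1/D-1/n)$. We show that this formula gives the optimal order for all designs, including $p\gg n$, once $D$ is suitably defined.*

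**Example 2** (Normalized designs). *If $\|X_j\|_2\le\sqrt n$ for all $j$, the rate in [1] is $\rho\sqrt{\log(p)/n}$. For $\rho\ge1$, we show that $\log p$ can be replaced by $\log(p/n)$, and that this is the best simultaneous bound for the worst design.*

**Example 3** (Step functions). *Let $p=n$, $X_{ij}=\mathbf 1\{i\ge j\}$ and $\rho=n^{0.45}$. At every penalty level, the worst-case error of the natural lasso is at least of order $n^{-0.4}$. Our estimator is within $o(n^{-1/2})$ of the oracle.*

### 1.1. Literature Review

Under sparsity and conditions on the design, refitted cross-validation [5] and the scaled lasso [6] are asymptotically equivalent to the oracle. For $s$-sparse coefficients, Ref. [3] obtained the distance $s\log(p)/n$ for the NALE, assuming eigenvalue, cross-correlation and minimum signal conditions. Several estimators are compared in [7].

For designs that are only normalized, Ref. [8] proved consistency of a cross-validated estimator, and Ref. [1] obtained the faster rate in Example 2 without settling its optimality. Gaussian random designs were studied in [9], and minimax rates for them were obtained in [10]. The sparse sequence model was treated in [11]. For signals such as those in Example 3, there are specialized difference-based estimators [12,13]. We know of no earlier result that identifies the optimal distance from the oracle for each individual design.

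We use several existing ideas. Estimating a scale by matching a statistic to its Gaussian expectation goes back to Huber [14]; for $X=I_n$ and $w=\mathbf 1$, our estimator is an M-estimator of scale. Our closed-form variant is the lasso counterpart of the ridge estimator in [15], and its analysis uses [16]. Distances from the columns to a subspace were used for lasso prediction in [17]. The entropy calculation in Lemma 3 is of the kind in [18]. Imitating noise by a random signal is a standard device for lower bounds [10,11].

### 1.2. Notation and Outline

We write $\|\cdot\|$ for the Euclidean norm, $X_j$ for the $j$-th column of $X$, $\circ$ for the Hadamard product, $\Pi_A$ for the projection onto a closed convex set $A$, and TV for total variation distance. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. For $w\in[0,1]^p$, let $k(w)=\#\{j:w_j<1\}$.

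Section 2 introduces the estimator, and Section 3 contains the main results. Section 4 concerns tuning and computation, and Section 5 treats specific designs. Section 6 concludes. All proofs are in Section 7.

## 2. Calibrated Natural Adaptive Lasso (CNAL)

For $t\ge0$, $w\in[0,1]^p$ and $z\in\mathbb R^n$, let

$$V_t^w(z)=\min_{\beta\in\mathbb R^p}\{\|z-X\beta\|^2+2t\|w\circ\beta\|_1\},\qquad V_t=V_t^{\mathbf 1},\qquad m(t)=EV_t(g).$$

The NALE is $V^w_{n\lambda_n}(y)/n$. The divisor $n$ is appropriate when the penalty is large enough to leave pure noise almost unfitted. A smaller penalty reduces the bias caused by $\beta^*$, but removes part of the noise. The function $m$, which depends only on $X$, records how much noise remains.

We define the calibrated natural adaptive lasso estimator (CNALE) by

$$\widehat\sigma_{t,w}=\inf\{\nu>0:V_t^w(y/\nu)\le m(t)\}.\tag{2}$$

If $V_t^w(y)>0$ and $m(t)>0$, it is the unique positive solution of

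$$\widehat\sigma^2=\frac1{m(t)}\min_{\beta\in\mathbb R^p}\{\|y-X\beta\|^2+2t\widehat\sigma\|w\circ\beta\|_1\}.$$

The weights may be computed from the same data in any way, and they are held fixed in (2). Fixed positive weights can also be absorbed into $X$, since its columns need not be normalized.

**Proposition 1.** *The function $m$ is continuous, concave and nondecreasing, with $m(0)=n-\operatorname{rank}(X)$ and $m(\infty)=n$. For each $\rho>0$, there is a unique $t_\rho>0$ such that*

$$\frac{\rho t_\rho}{m(t_\rho)}=\sqrt{\frac1{m(t_\rho)}-\frac1n}.\tag{3}$$

*Set $D=D(\rho)=m(t_\rho)$ and $\Delta(\rho)=\sqrt{1/D-1/n}$. Whenever $m(t)>0$,*

$$\Delta(\rho)\le\max\Big\{\frac{\rho t}{m(t)},\sqrt{\frac1{m(t)}-\frac1n}\Big\}.\tag{4}$$

As $\rho$ increases from $0$ to $\infty$, $D(\rho)$ decreases from $n$ to $n-\operatorname{rank}(X)$. We call it the *residual degrees of freedom of $\Theta(\rho)$*.

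## 3. Theoretical Properties

We begin with an inequality that limits how much noise can be fitted by choosing the weights after seeing the data. It holds for every design and every penalty level.

**Lemma 1.** *Let $t\ge0$ and $L\ge1$.*

*(i) For every $u\in\mathbb R^n$, $E\exp\{[V_t(g)-V_t(g+u)]/2\}\le1$.*

*(ii) Outside an event of probability at most $e^{-L}$, if $\|g\|^2\le4n$, then*

$$0\le V_t(g)-V_t^w(g)\le2k(w)\log(66n^2p)+2L+5\quad\text{for all }w\in[0,1]^p.$$

### 3.1. Error Bounds of CNALE

**Theorem 1.** *Let $t\ge0$, $L\ge1$ and $m=m(t)$. There is a Borel set $\mathcal E$, with $P(g\in\mathcal E)\ge1-8e^{-L}$, such that the following holds for $g\in\mathcal E$. For all $\beta^*\in\mathbb R^p$, $\sigma>0$ and $w\in[0,1]^p$ satisfying*

$$B:=\frac{t\|w\circ\beta^*\|_1}{\sigma}+k(w)\log(2np)+L\le cm,$$

*we have*

$$|\widehat\sigma_{t,w}^2-\sigma_{\rm or}^2|\le C\sigma^2\Big\{\sqrt{L\Big(\frac1m-\frac1n\Big)}+\frac Bm\Big\}.\tag{5}$$

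In contrast to Lemma 1 of [3], the penalty need not dominate $\|X^T\varepsilon\|_\infty$, and the bound does not involve $\|\widehat\beta-\beta^*\|_1$.

**Remark 1.** *Suppose that $\|X_j\|\le\sqrt n$ and that $\beta^*$ is $s$-sparse. Take $t=\sqrt{2n\log(2p)}$, so that $m\ge n-2$ by Proposition 2 below. Put $\theta=\sigma\sqrt{\log(2p)/n}$, and suppose an initial estimator satisfies $\|\widetilde\beta-\beta^*\|\le b\sqrt s\,\theta$. Let $w_j=1$ when $|\widetilde\beta_j|\le\theta$ and $w_j=0$ when $|\widetilde\beta_j|\ge a\theta$, as for SCAD weights. Then*

$$k(w)\le(1+b^2)s,\qquad\|w\circ\beta^*\|_1\le(a+b)s\theta.$$

*For fixed $a$ and $b$, the bound (5) is therefore of order $\sigma^2\{s\log(2np)+L\}/n$. When $p\ge n$, this is the rate of [3], obtained here from the accuracy of the initial estimator alone.*

### 3.2. Optimality for Every Design

The next result applies to all estimators.

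**Theorem 2.** *If $n-D(\rho)\ge C_0$, then $\Delta^*(\rho)\ge c\min\{1,\Delta(\rho)\}$.*

Together, the two theorems answer the question in Section 1.

**Corollary 1.** *For every design and every $\rho$ with $n-D\ge C_0$,*

$$c\min\Big\{1,\sqrt{\frac1D-\frac1n}\Big\}\le\Delta^*(\rho)\le C\min\Big\{1,\sqrt{\frac1D-\frac1n}\Big\}.$$

*The upper bound is attained by $\widehat\sigma^2_{t_\rho,\mathbf 1}$ when $D$ exceeds an absolute constant. If $n-D<C_0$, then $\Delta^*(\rho)\le C/n$.*

In particular, along any sequence of problems with $n\to\infty$, we have $\Delta^*(\rho)=O(n^{-1/2})$ if and only if $\liminf D/n>0$. Similarly, $\Delta^*(\rho)=o(n^{-1/2})$ if and only if $D/n\to1$. In the latter case, letting $L$ grow slowly in Theorem 1 gives

$$\sqrt n\,\big(\widehat\sigma^2_{t_\rho,\mathbf 1}/\sigma^2-1\big)\xrightarrow{\mathcal D}N(0,2),$$

uniformly over $\Theta(\rho)$.

### 3.3. Consistency

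Under the usual minimax criterion, the exceptional event may depend on $\beta^*$. The same number $D$ decides whether consistent estimation is possible under that criterion.

**Theorem 3.** *For every design, every $\rho>0$ and every estimator $T$,*

$$\sup_{(\beta^*,\sigma)\in\Theta(\rho)}P\Big\{\Big|\frac{T(y)}{\sigma^2}-1\Big|\ge\frac1{48(1+D)}\Big\}\ge\frac14.$$

*Along any sequence of designs and radii, there is an estimator with $T/\sigma^2\to1$ in probability, uniformly over $\Theta(\rho)$, if and only if $D\to\infty$. In that case, $\widehat\sigma^2_{t_\rho,\mathbf 1}/\sigma^2-1=O_p(D^{-1/2})$ uniformly.*

**Remark 2.** *The usual minimax rate thus lies between $D^{-1}$ and $D^{-1/2}$. Both ends occur, so it is not a function of $D$ alone. If $D\ge n/2$, the rate $D^{-1/2}$ cannot be improved even when $\beta^*$ is known. For the other end, use the design in the proof of Proposition 3 with a single block. It has $\|X_j\|=\sqrt n$ and $m(t)\le4t$, so $1/D\ge\rho^2/16$ by (3). For $n^{-1/4}\le\rho\le1$, the estimator $\|y\|^2/n$ then has relative error $O_p(\rho^2)=O_p(1/D)$.*

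## 4. Tuning and Computation

Equation (2) can be solved by bisection, with one weighted lasso fit at each step. The function $m$ can be evaluated to any accuracy by simulation before $y$ is observed. Our results are stated for its exact value.

### 4.1. Selection of the Tuning Parameter

The level $t_\rho$ depends on $\rho$, which is usually unknown. We remove this dependence by Lepski's method [19]. Fix $L\ge1$ and a sufficiently large absolute constant $C_2$. For $j\ge1$, set

$$\delta_j=2^{-j},\qquad t_j=\inf\{t>0:1/m(t)-1/n\le\delta_j^2\},\qquad\eta_j=C_2(L+2\log j)\delta_j.$$

For each $j$ with $\delta_j\ge1/n$ and $\eta_j\le1/2$, form the interval

$$I_j=\big[\widehat\sigma^2_{t_j,\mathbf 1}/(1+\eta_j),\ \widehat\sigma^2_{t_j,\mathbf 1}/(1-\eta_j)\big].$$

Intersect these intervals in increasing order of $j$. Let $\widehat\sigma_*^2$ be the midpoint of the last nonempty intersection, or zero if there are no intervals.

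**Theorem 4.** *Let $\bar\Delta=\max\{\Delta(\rho),1/n\}$ and $\ell=L+\log\log(3+1/\bar\Delta)$. On one event for $g$, of probability at least $1-14e^{-L}$,*

$$|\widehat\sigma_*^2-\sigma_{\rm or}^2|\le C\sigma^2\ell\bar\Delta$$

*for all $\rho$ with $\ell\bar\Delta\le c$ and all $(\beta^*,\sigma)\in\Theta(\rho)$.*

### 4.2. A Closed-Form Variant

Let $\widehat\beta$ solve (1) with $w=\mathbf 1$ and $\lambda_n>0$, and let $\widehat s$ be the rank of its active columns. Define

$$\check\sigma^2=\frac{y^T(y-X\widehat\beta)}{n-\widehat s},\tag{6}$$

with $\check\sigma^2=\infty$ if $\widehat s=n$. This is the average of the natural lasso estimator and the naive estimator $\|y-X\widehat\beta\|^2/n$, multiplied by $n/(n-\widehat s)$. It requires no simulation.

**Theorem 5.** *Let $(\beta^*,\sigma)\in\Theta(\rho)$, $t=n\lambda_n/\sigma$ and $m=m(t)\ge\max\{36,16\rho t\}$. For $0<\alpha<1$, with probability at least $1-\alpha-2e^{-m/36}$,*

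$$\Big|\frac{\sigma^2}{\check\sigma^2}-1\Big|\le16\Big(\frac{\rho t}m+\sqrt{\frac3{\alpha m}}\Big).$$

Hence (6) has relative error $O_p(D^{-1/2})$ whenever $D\to\infty$ and $t$ is within a constant factor of $t_\rho$. This holds even if $D/n\to0$.

## 5. Comparisons for Specific Designs

Let $\kappa_k=\inf_F\max_j\operatorname{dist}(X_j,F)$, where $F$ ranges over subspaces of dimension at most $k$. The infimum is attained by compactness.

**Proposition 2.** *If $\kappa\ge\kappa_k$ and $x\ge\sqrt{2\log2}$, then $n-m(\kappa x)\le k+4pe^{-x^2/2}$. Consequently, for $1\le k\le n/10$,*

$$\Delta(\rho)\le\frac Cn\Big\{\rho\kappa_k\sqrt{\log(2+p/k)}+\sqrt k\Big\}.\tag{7}$$

Strong correlations therefore help, and fitting $k$ directions of noise costs only $\sqrt k/n$ after calibration. The next two results establish the claims in Examples 2 and 3.

**Proposition 3.** *Let $n\ge10$, $5n\le p\le5^n$ and $\rho\ge1$. The supremum of $\Delta(\rho)$ over designs with $\max_j\|X_j\|\le\sqrt n$ has exact order $\rho\sqrt{\log(p/n)/n}$.*

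**Proposition 4.** *Let $p=n\to\infty$ and $X_{ij}=\mathbf 1\{i\ge j\}$.*

*(i) We have $\Delta(\rho)=o(n^{-1/2})$ if and only if $\rho=o(\sqrt n)$. For $\rho\ge\sqrt n$, $\Delta(\rho)$ has exact order $\rho/n$.*

*(ii) Let $\sigma=1$ and $\rho=n^{0.45}$. With probability tending to one,*

$$\inf_{t\ge0}\ \max_{\beta^*\in\{0,\rho e_1\}}\Big|\frac{V_t(X\beta^*+g)}n-\sigma_{\rm or}^2\Big|\ge cn^{-0.4}.$$

## 6. Conclusions and Discussion

The optimal value of the lasso remains informative about $\sigma^2$ at penalty levels far below those used for variable selection. After calibration on pure noise, it attains the best simultaneous distance from the oracle for every design, and it is consistent over an $\ell_1$ ball whenever any estimator is. Data-dependent weights replace $\|\beta^*\|_1$ by $\|w\circ\beta^*\|_1$, at a logarithmic cost for each reduced weight.

The matching bounds concern Definition 1. For the usual minimax criterion, we obtain the exact condition for consistency and the two-sided bounds in Remark 2, but not the rate for each design. The calibration relies on Gaussian errors. We have not optimized the constants or studied the estimators by simulation.

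## 7. Auxiliary Results and Proofs

No regularity conditions on the design are needed. We use the following known facts.

**(F1)** Let $f\ge0$ be 1-Lipschitz, $M=Ef(g)^2$ and $L\ge1$. The Gaussian Poincaré and concentration inequalities [20] give $0\le\sqrt M-Ef(g)\le1$ and $P\{|f(g)-Ef(g)|>\sqrt{2L}\}\le2e^{-L}$. Hence, with probability at least $1-2e^{-L}$,

$$|f(g)-\sqrt M|\le3\sqrt L,\qquad|f(g)^2-M|\le6\sqrt{LM}+9L.$$

In particular, $P\{f(g)^2\ge M/4\}\ge0.9$ if $M\ge108$.

**(F2)** If $h:\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $J$, then $Z=g^Th(g)-\operatorname{tr}J(g)$ satisfies $EZ=0$ and $EZ^2=E\|h(g)\|^2+E\operatorname{tr}\{J(g)^2\}$ ([16], Theorem 2.1).

**(F3)** Marginals of log-concave functions are log-concave [21].

**(F4)** For a centered Gaussian vector $\xi$, $P(\max_j|\xi_j|\le a)\ge\prod_jP(|\xi_j|\le a)$ [22].

**(F5)** For a Borel set $A$, $E\operatorname{dist}^2(g,A)\le-2\log P(g\in A)$. This follows from the transportation inequality of [18], applied to the law of $g$ conditioned on $A$.

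**(F6)** For almost every $y$, the divergence of the lasso fit equals the rank of the active columns of any solution [23].

For a nonempty closed convex set $A=-A$, define

$$H_A(z)=\max_{r\in A}\{2z^Tr-\|r\|^2\}=\|z\|^2-\operatorname{dist}^2(z,A).$$

Let $\mathcal C_t^w=\{r:|X_j^Tr|\le tw_j\text{ for all }j\}$, $\mathcal C_t=\mathcal C_t^{\mathbf 1}$ and $d_t(z)=\operatorname{dist}(z,\mathcal C_t)$.

**Lemma 2.** *Write $H=H_A$.*

*(i) $H$ is even and convex, $0\le H(z)\le\|z\|^2$, and $aH(z)\le H(az)\le a^2H(z)$ for $a\ge1$.*

*(ii) $\sqrt H$ is subadditive and 1-Lipschitz.*

*(iii) $\|\Pi_Az\|^2\le z^T\Pi_Az\le H(z)\le2z^T\Pi_Az$.*

*(iv) $V_t^w=H_{\mathcal C_t^w}$. For any minimizer $\widehat\beta$, the residual $r=z-X\widehat\beta$ equals $\Pi_{\mathcal C_t^w}z$, and $r^TX\widehat\beta=t\|w\circ\widehat\beta\|_1$.*

*(v) $|V_t^w(z+X\beta)-V_t^w(z)|\le2t\|w\circ\beta\|_1$.*

**Proof.** (i) The first assertions follow from the definition. Convexity and $H(0)=0$ give $H(az)\ge aH(z)$. Also, $H_A(az)=a^2H_{A/a}(z)\le a^2H_A(z)$.

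(ii) For $0<\theta<1$, convexity and (i) give $H(z+z')\le H(z)/\theta+H(z')/(1-\theta)$. Optimizing over $\theta$ proves subadditivity. The Lipschitz property follows from $\sqrt{H(z)}\le\|z\|$.

(iii) Since $0\in A$, we have $(z-\Pi_Az)^T\Pi_Az\ge0$. Now use $H(z)=2z^T\Pi_Az-\|\Pi_Az\|^2$.

(iv) For any $r\in\mathcal C_t^w$ and any $\beta$,

$$\|z-X\beta\|^2+2t\|w\circ\beta\|_1\ge2r^T(z-X\beta)-\|r\|^2+2r^TX\beta=2r^Tz-\|r\|^2.$$

By the optimality conditions, the residual of $\widehat\beta$ lies in $\mathcal C_t^w$ and satisfies $r^TX\widehat\beta=t\|w\circ\widehat\beta\|_1$. It therefore gives equality.

(v) Translate the optimization variable by $\beta$ and use the triangle inequality. □

In particular, $V_t(g)=\|g\|^2-d_t(g)^2$ and $Ed_t(g)^2=n-m(t)$.

**Lemma 3.** *For $\tau>0$, the laws of $G=g+\tau\Pi_Ag$ and $g$ are at total variation distance at most $\tau\sqrt{EH_A(g)/2}$.*

**Proof.** The map $\Pi_A=\nabla H_A/2$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $J$ is therefore symmetric, with eigenvalues in $[0,1]$, almost everywhere. Moreover, $z\mapsto z+\tau\Pi_Az$ is a bi-Lipschitz bijection. By a change of variables, the Kullback–Leibler divergence of the law of $G$ from that of $g$ is

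$$E\Big\{\tau g^T\Pi_Ag+\frac{\tau^2}2\|\Pi_Ag\|^2-\log\det(I_n+\tau J)\Big\}.$$

We have $\log\det(I_n+\tau J)\ge(\tau-\tau^2/2)\operatorname{tr}J$, and $E\operatorname{tr}J=Eg^T\Pi_Ag$ by (F2). By Lemma 2(iii), the divergence is at most $\tau^2EH_A(g)$. Pinsker's inequality completes the proof. □

**Proof of Proposition 1.** The map $t\mapsto V_t(z)$ is an infimum of nondecreasing affine functions, so $m$ is concave and nondecreasing. It is continuous at zero because $V_0(z)\le V_t(z)\le V_0(z)+2t\|X^+z\|_1$, where $X^+$ is the pseudoinverse. The value $V_0(z)$ is the least squares residual sum of squares, and $V_t(z)=\|z\|^2$ for $t\ge\|X^Tz\|_\infty$. This gives $m(0)$ and $m(\infty)$.

For $t>0$, the set $\mathcal C_t$ is a closed neighborhood of zero different from $\mathbb R^n$, so $0<m(t)<n$. Equation (3) is equivalent to

$$\rho^2=\frac1t\cdot\frac{m(t)}t\Big(1-\frac{m(t)}n\Big).$$

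By concavity, $m(t)/t$ is nonincreasing. The right side is thus continuous and strictly decreasing from $\infty$ to $0$, which gives a unique solution. Finally, the first term in (4) is nondecreasing in $t$, the second is nonincreasing, and they agree at $t_\rho$. □

**Proof of Lemma 1.** (i) Since $\|z\|^2-V_t(z)=d_t(z)^2$, the expectation equals

$$\Psi(u)=(2\pi)^{-n/2}\int\exp\{-d_t(z)^2/2-V_t(z+u)/2\}\,dz.$$

The integrand is jointly log-concave and is unchanged under $(z,u)\mapsto(-z,-u)$. By (F3), $\Psi$ is even and log-concave. Hence $\Psi(u)\le\Psi(0)=1$.

(ii) The difference is nonnegative, and it vanishes if $t=0$ or $k(w)=0$. Let $t>0$. For each $S\subseteq\{1,\dots,p\}$ of size $k\ge1$, put

$$F_S=\operatorname{span}\{X_j:j\in S\},\qquad U_S=\{u\in F_S:V_t(u)\le1/n\}.$$

Since $V_t$ is even, convex and positive away from zero, $U_S$ is a symmetric convex body in $F_S$. By the volume bound, $16n^2U_S$ is covered by at most $(1+32n^2)^k\le(33n^2)^k$ translates of $U_S$. Let $\mathcal N_S$ be the deterministic set of their centers.

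By (i), Markov's inequality and a union bound,

$$V_t(g)-V_t(g+u')\le2|S|\log(66n^2p)+2L\quad\text{for all }S\ne\emptyset,\ u'\in\mathcal N_S,\tag{8}$$

except with probability at most $\sum_{k\ge1}2^{-k}e^{-L}=e^{-L}$.

Suppose that (8) holds and $\|g\|^2\le4n$. Given $w$, let $S=\{j:w_j<1\}$, let $\widehat\beta$ attain $V_t^w(g)$, and put $u=-X_S\widehat\beta_S$. Then

$$V_t(g+u)\le V_t^w(g)\le V_t(g)\le4n.$$

Subadditivity gives $V_t(u)\le16n$, so $u\in16n^2U_S$ by convexity. Choose $u'\in\mathcal N_S$ with $V_t(u-u')\le1/n$. Then

$$V_t(g+u')\le\big(\sqrt{V_t(g+u)}+n^{-1/2}\big)^2\le V_t^w(g)+5.$$

Combining this with (8) proves (ii). □

**Proof of Theorem 1.** We may assume $L\le cm$, where $c$ is sufficiently small. Apply (F1) to $\|\cdot\|$, $\sqrt{V_t}$ and $d_t$, whose second moments are $n$, $m$ and $n-m$. Apply also Lemma 1(ii) at level $t$. These statements hold together with probability at least $1-7e^{-L}$, and they imply

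$$\big|\|g\|^2/n-1\big|\le15\sqrt{L/n}\le1/2.\tag{9}$$

*Step 1: a preliminary bound.* Put $z=y/\sigma$, $\nu=\widehat\sigma_{t,w}/\sigma$ and $Q=V_t^w(z)/m$. Lemmas 1(ii) and 2(v) give $|V_t^w(z)-V_t(g)|\le CB$. Therefore

$$|Q-1|\le C_1\big(\sqrt{L/m}+B/m\big)\le1/2.$$

By Lemma 2(i), $a\mapsto V_t^w(z/a)$ is continuous and strictly decreasing. Its value at $a=Q$ is at most $m$ if $Q\ge1$, and at least $m$ if $Q\le1$. Hence $\nu$ lies between $1$ and $Q$, and

$$|\nu-1|\le C_1\big(\sqrt{L/m}+B/m\big),\qquad\nu^2m=V^w_{\nu t}(z).\tag{10}$$

Together with (9), this gives

$$\big|\nu^2-\|g\|^2/n\big|\le C\big(\sqrt{L/m}+B/m\big).$$

This proves (5) if $m\le n/2$ or $B\ge\sqrt{Lm}$.

*Step 2: the remaining case.* Let $\eta=2C_1\sqrt{L/m}\le1/2$ and $t_\pm=(1\pm\eta)t$. These numbers are deterministic. Define $\mathcal E$ by requiring, in addition to the events above, that Lemma 1(ii) hold at level $t_-$. Then $P(g\in\mathcal E)\ge1-8e^{-L}$.

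Suppose that $m>n/2$ and $B<\sqrt{Lm}$. By (10), $t_-\le\nu t\le t_+$. Monotonicity in the penalty, with Lemmas 1(ii) and 2(v), gives

$$V_{t_-}(g)-CB\le\nu^2m\le V_{t_+}(g)+CB.\tag{11}$$

For $0<a\le1$ and $t'\ge0$, we have $a\Pi_{\mathcal C_{t'}}g\in\mathcal C_{at'}$ and $\|\Pi_{\mathcal C_{t'}}g\|\le\|g\|$. Thus $0\le d_{at'}(g)-d_{t'}(g)\le(1-a)\|g\|$. It follows that

$$|d_{t_\pm}(g)-d_t(g)|\le\eta\|g\|\le C\sqrt L,$$

and hence $|d_{t_\pm}(g)-\sqrt{n-m}|\le C\sqrt L$. Substituting $V_{t_\pm}(g)=\|g\|^2-d_{t_\pm}(g)^2$ into (11), we obtain

$$\big|\nu^2m-\|g\|^2+(n-m)\big|\le C\big(\sqrt{L(n-m)}+B\big).$$

Also, by (9),

$$\Big|\|g\|^2-(n-m)-\frac mn\|g\|^2\Big|=(n-m)\Big|\frac{\|g\|^2}n-1\Big|\le15\sqrt{L(n-m)}.$$

Add these two bounds and divide by $m$. Since $\sqrt{n-m}/m\le\sqrt{2(1/m-1/n)}$ for $m>n/2$, inequality (5) follows. □

**Proof of Theorem 2.** Take $C_0=10800$, and write $t=t_\rho$ and $N=n-D$. By (3),

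$$\rho t=\sqrt{DN/n}.\tag{12}$$

Let $T$, $\mathcal E$ and $\delta$ be as in Definition 1. We construct one response vector with two admissible representations whose oracle values are far apart. Write $g=X\widehat\beta+r$, where $\widehat\beta$ is the minimizer of least Euclidean norm in $V_t(g)$. By Lemma 2(iv),

$$\|X\widehat\beta\|=d_t(g),\qquad g^TX\widehat\beta=d_t(g)^2+t\|\widehat\beta\|_1,\qquad2t\|\widehat\beta\|_1\le V_t(g).\tag{13}$$

*Case 1: $D\le n/2$.* Here $\rho t\ge\sqrt{D/2}$. For any $\tau>0$, Markov's inequality gives

$$P(\tau\|\widehat\beta\|_1>\rho)\le\frac{\tau D}{2\rho t}\le\tau\sqrt{D/2}.\tag{14}$$

Take $\tau=1/(10\sqrt{1+D})$ and $G=g+\tau r$. Then (14) is at most $0.1$, and $P(G\notin\mathcal E)\le0.2$ by Lemma 3. By (F1), $P\{d_t(g)^2<N/4\}\le0.1$. There is therefore a realization with

$$g\in\mathcal E,\qquad G\in\mathcal E,\qquad\tau\|\widehat\beta\|_1\le\rho,\qquad d_t(g)^2\ge n/8.$$

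For this realization, consider

$$y=(1+\tau)g=X(\tau\widehat\beta)+G.$$

It arises from the parameters $(0,1+\tau)$ with noise $g$, and from $(\tau\widehat\beta,1)$ with noise $G$. The two oracle values differ by

$$\frac{\|y\|^2-\|G\|^2}n=\frac{2\tau g^TX\widehat\beta+\tau^2(\|g\|^2-\|r\|^2)}n\ge\frac\tau4.$$

Both variances are at most $4$, so $8\delta\ge\tau/4$. Since $\Delta(\rho)\le D^{-1/2}$, we obtain $\delta\ge c\min\{1,\Delta(\rho)\}$.

*Case 2: $D>n/2$.* Here $\rho t\ge\sqrt{N/2}$ and $\Delta(\rho)\le\sqrt{2N}/n$. Let $K=\{X\beta:\|\beta\|_1\le\rho\}$. We first show that, for every $\tau>0$,

$$H_K(\tau g)\ge\min\{\tau^2d_t(g)^2,\ \tau\rho t\}.\tag{15}$$

This is trivial if $\widehat\beta=0$. Otherwise, put $\theta=\min\{\tau,\rho/\|\widehat\beta\|_1\}$. Then $\theta X\widehat\beta\in K$, and (13) gives

$$H_K(\tau g)\ge2\tau\theta g^TX\widehat\beta-\theta^2d_t(g)^2\ge\tau\theta\big\{d_t(g)^2+t\|\widehat\beta\|_1\big\}.$$

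Either possible value of $\theta$ yields (15).

The function $h(\tau)=EH_K(\tau g)$ is continuous, and $h(0)=0$. By (15) and (F1), $h(N^{-1/2})\ge0.9/4$. We can therefore choose $0<\tau\le N^{-1/2}$ with $h(\tau)=0.01$. For $A=K/\tau$,

$$EH_A(g)=\frac{0.01}{\tau^2}\ge\frac N{100}\ge108.$$

Put $G=g+\tau\Pi_Ag$. Lemma 3 gives $P(G\notin\mathcal E)\le0.2$. By (F1), $H_A(g)\ge1/(400\tau^2)$ with probability at least $0.9$. Choose a realization satisfying this inequality with $g,G\in\mathcal E$.

Since $\tau\Pi_Ag\in K$, we have $G=X\beta+g$ for some $\|\beta\|_1\le\rho$. Thus $y=G$ arises from $(0,1)$ with noise $G$, and from $(\beta,1)$ with noise $g$. By Lemma 2(iii),

$$2n\delta\ge\|G\|^2-\|g\|^2\ge2\tau g^T\Pi_Ag\ge\tau H_A(g)\ge\frac{\sqrt N}{400}.$$

Hence $\delta\ge c\Delta(\rho)$. □

**Proof of Corollary 1.** Apply Theorem 1 with $t=t_\rho$, $w=\mathbf 1$ and $L=5$, noting that $8e^{-5}<0.1$. On $\Theta(\rho)$,

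$$B/D\le\Delta(\rho)+5/D\le D^{-1/2}+5/D.$$

Thus, for $D\ge C_3\ge2$, the CNALE has the simultaneous bound $C\{\Delta(\rho)+1/D\}$. If $n-D\ge C_0$, then $D\Delta(\rho)\ge\sqrt{\min\{D,n-D\}/2}\ge1$, so the second term is absorbed by the first. If $n-D<C_0$, both terms are at most $C/n$.

For $D<C_3$, the estimator $T=0$ has the simultaneous bound $10$, by Markov's inequality. In this case $\Delta(\rho)\ge c$ if $n-D\ge C_0$, and $n\le C$ otherwise. The lower bound is Theorem 2. □

**Proof of Theorem 3.** Put $\tau^2=1/\{16(1+D)\}$. Let $P_1=N(0,(1+\tau^2)I_n)$, which is the law of $y$ when $\beta^*=0$ and $\sigma^2=1+\tau^2$. We construct a mixture $P_0$ of laws from $\Theta(\rho)$ with $\sigma=1$, such that ${\rm TV}(P_0,P_1)\le1/2$.

If $D>n/2$, take $P_0=N(0,I_n)$. The Kullback–Leibler divergence of $P_1$ from $P_0$ is at most $n\tau^4/4\le1/256$, which suffices.

If $D\le n/2$, decompose an independent copy $g'=X\widehat\beta'+r'$ as in (13). Take $\beta^*=\tau\widehat\beta'$ if its $\ell_1$ norm is at most $\rho$, and $\beta^*=0$ otherwise. Now $P_1$ is the law of $\tau g'+g$, and ${\rm TV}\{N(a,I_n),N(b,I_n)\}\le\|a-b\|/2$. Conditioning on $g'$, and using (14) and $E\|r'\|^2\le D$, we obtain

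$${\rm TV}(P_0,P_1)\le\tau\sqrt{D/2}+\tau\sqrt D/2<1/2.$$

The sets $\{v:|v/\sigma^2-1|<\tau^2/3\}$ for $\sigma^2=1$ and $\sigma^2=1+\tau^2$ are disjoint. The two error probabilities therefore sum to at least $1/2$. This proves the lower bound and the necessity of $D\to\infty$.

Conversely, let $D\to\infty$. For each fixed $L$, Theorem 1 eventually applies with $t=t_\rho$ and $w=\mathbf 1$. Together with (9), it bounds the relative error by $C\sqrt{L/D}$ with probability at least $1-8e^{-L}$. □

**Proof of Theorem 4.** Let $L_j=L+2\log j$, and intersect the events of Theorem 1 for the pairs $(t_j,L_j)$. The total failure probability is at most $8e^{-L}\sum_jj^{-2}\le14e^{-L}$.

Suppose that $\delta_j\ge\bar\Delta$ and $\eta_j\le1/2$. Then $t_j\le t_\rho$, so

$$\frac{\rho t_j}{m(t_j)}\le\delta_j,\qquad\frac1{m(t_j)}\le\delta_j^2+\frac1n\le2\delta_j.$$

Hence $B/m(t_j)\le3L_j\delta_j\le3/(2C_2)$. For $C_2$ large enough, Theorem 1 and (9) give $|\widehat\sigma^2_{t_j,\mathbf 1}-\sigma^2_{\rm or}|\le\eta_j\sigma^2_{\rm or}$. That is, $\sigma^2_{\rm or}\in I_j$.

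Let $j_*=\lfloor\log_2(1/\bar\Delta)\rfloor$. For $c$ small enough, $j_*\ge1$ and $\eta_{j_*}\le6C_2\ell\bar\Delta\le1/2$. All intervals up to index $j_*$ contain $\sigma_{\rm or}^2$, so both $\widehat\sigma_*^2$ and $\sigma_{\rm or}^2$ lie in $I_{j_*}$. The ratio of its endpoints is at most $1+4\eta_{j_*}$. The result follows from (9). □

**Proof of Theorem 5.** Put $\mu=X\beta^*/\sigma$, $z=\mu+g$, $r=\Pi_{\mathcal C_t}z$ and $Z=g^Tr-(n-\widehat s)$. Then $|\mu^Tr|\le\rho t$ and, almost surely,

$$1-\frac{\sigma^2}{\check\sigma^2}=\frac{Z+\mu^Tr}{z^Tr}.$$

The Jacobian $J$ of $r$ satisfies $\operatorname{tr}(J^2)\le\operatorname{tr}J=n-\widehat s$, by (F6). Thus (F2) and Lemma 2 give

$$EZ^2\le E\|r\|^2+Eg^Tr\le2EV_t(z)+\rho t\le2m+5\rho t\le3m.$$

Hence $|Z|\le\sqrt{3m/\alpha}$ with probability at least $1-\alpha$. By (F1) with $L=m/36$, we have $V_t(g)\ge m/4$ with probability at least $1-2e^{-m/36}$. On that event,

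$$z^Tr\ge V_t(z)/2\ge(m/4-2\rho t)/2\ge m/16.$$

Combining these bounds proves the theorem. □

**Proof of Proposition 2.** Let $F$ attain $\kappa_k$, and let $A=\{r:|X_j^T\Pi_{F^\perp}r|\le\kappa x\text{ for all }j\}$. Since $\Pi_{F^\perp}A\subseteq\mathcal C_{\kappa x}$,

$$d_{\kappa x}(g)^2\le\|\Pi_Fg\|^2+\operatorname{dist}^2(g,A).$$

By (F4), $P(g\in A)\ge(1-e^{-x^2/2})^p\ge\exp(-2pe^{-x^2/2})$. The first assertion now follows from (F5). With $x^2=2\log(2+p/k)$, it gives $n-m(\kappa_kx)\le5k\le n/2$. Substituting into (4) proves (7). □

**Proof of Proposition 3.** The upper bound is (7) with $k=\lfloor n/10\rfloor$ and $\kappa_k\le\sqrt n$.

For the lower bound, put $q=\lfloor\log_5(p/n)\rfloor$, and split the coordinates into $\lceil n/q\rceil$ blocks of size at most $q$. In each block, take a $1/2$-net of the unit sphere with at most $5^q$ points. Use these points, multiplied by $\sqrt n$, as columns, and repeat columns until there are $p$ of them.

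The convex hull of each net contains the ball of radius $1/2$ in its block. Hence every $z$, with blocks $z_{(i)}$, equals $X\beta$ for some $\beta$ with

$$\|\beta\|_1\le\frac2{\sqrt n}\sum_i\|z_{(i)}\|\le2\sqrt{\lceil n/q\rceil}\,\frac{\|z\|}{\sqrt n}.$$

Therefore $m(t)\le4t\sqrt{\lceil n/q\rceil}$, and (3) gives $\Delta(\rho)\ge\rho\sqrt{q/(32n)}$. □

**Proof of Proposition 4.** (i) Since $m(t)\le2tE\|X^{-1}g\|_1\le4nt$, Equation (3) gives $\Delta(\rho)\ge\rho/(4n)$. The vectors that are constant on $k$ consecutive blocks of nearly equal length show that $\kappa_k\le\sqrt{2n/k}$.

For $\rho\ge\sqrt n$, apply (7) with $k=\lfloor n/10\rfloor$. For $\rho=o(\sqrt n)$, apply it with $k=\lfloor an\rfloor$ to obtain $\limsup\sqrt n\,\Delta(\rho)\le C\sqrt a$, and let $a\downarrow0$.

(ii) Put $t_0=n^{0.2}$. Every $r\in\mathcal C_{t_0}$ has a sum of absolute value at most $2t_0$ over any block of consecutive coordinates. Take $\lfloor n/b\rfloor$ disjoint blocks of length $b=\lceil t_0^2\rceil$, and let $Z_i$ be the standardized block sums of $g$. With probability tending to one,

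$$d_{t_0}(g)^2\ge\sum_i(|Z_i|-2)_+^2\ge cn^{0.6}.$$

For all $t\le t_0$, we have $\|g\|^2-V_t(g)\ge d_{t_0}(g)^2$. This proves the claim for such $t$, with $\beta^*=0$.

For $t\ge t_0$, let $r=\Pi_{\mathcal C_{t_0}}g$ and $a=t_0-X_1^Tr\in[0,2t_0]$. Only the first column has a nonzero first entry, so $r+ae_1\in\mathcal C_{t_0}$. Using this vector in the dual formula gives

$$\begin{aligned}V_t(\rho X_1+g)&\ge V_{t_0}(g)+2\rho t_0+2a(g_1-r_1)-a^2\\&\ge\|g\|^2+2\rho t_0-2d_{t_0}(g)^2-8t_0^2.\end{aligned}$$

Proposition 2, with $k=\lceil4n^{0.6}\log(2+n)\rceil$ and $x^2=2\log(2+n)$, gives $d_{t_0}(g)^2=O_p(n^{0.6}\log n)$. Since $\rho t_0=n^{0.65}$ and $t_0^2=n^{0.4}$, the claim follows with $\beta^*=\rho e_1$. □
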